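# Limits of Forward Interaction Screening under Asymmetric Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward procedures iFORT and iFORM of Hao & Zhang (2014) have the sure screening property for hierarchical interaction models with normal predictors. For iFORT, a symmetric design is enough. The standard counterexamples to hierarchical selection rest on exact cancellation, which suggests that generic coefficients could replace symmetry. We determine how far this is true for sub-Gaussian predictors whose linear and order-2 terms have a well-conditioned covariance matrix. For iFORM it is false. We construct ultra-high dimensional designs, arbitrarily close to independent symmetric ones, on which iFORM selects no true term in $n/2$ steps, with probability tending to one, for every coefficient vector in a fixed, narrow, open cone. For the first stage of iFORT it is true, but only at a logarithmic rate. Suppose that the coefficients are bounded and that a fixed number of main effects have coefficients with bounded conditional densities. Then the worst-case probability of missing a main effect in $T=n^\gamma$ steps, for small $\gamma>0$, has exact order $1/\log T$.

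**Keywords:** Faithfulness; Forward selection; Heredity condition; Lower bound; Sure screening

## 1 Introduction

With $p$ predictors there are about $p^2/2$ order-2 terms, too many to examine when $p$ is very large. Practical methods therefore consider a product only after its parents have been selected. For the model

$$Y=\beta_0+\sum_j\beta_jX_j+\sum_{j\le k}\beta_{jk}X_jX_k+\varepsilon, \tag{1.1}$$

this is motivated by the strong heredity condition, $\beta_{jk}\ne0\Rightarrow\beta_j\beta_k\ne0$. Building on Wang (2009), Hao & Zhang (2014) proposed two such methods, the two-stage iFORT and the iterative iFORM. They proved that both cover the true model with probability tending to one.

The difficulty is that the parents must be found while their product is missing from the fit. Hao & Zhang resolve it by assuming normality, or for iFORT vanishing third moments, so that linear and order-2 terms are uncorrelated. Hao, Feng & Zhang (2018) obtained a parallel result for the two-stage LASSO. Many predictors, including most genotype counts, are not symmetric.

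There is a natural reason to hope that symmetry is unnecessary. The counterexample of Turlach (2004) disappears when one constant is perturbed (Hao & Zhang, 2017). The asymmetric example of Shah (2016) is built on an exact linear relation among the coefficients. Hao & Zhang (2014, Remark 3.3) defend heredity itself on the ground that it excludes only a null set. Similar genericity arguments support partial faithfulness (Bühlmann et al., 2010) and greedy learning under perturbed product distributions (Kalai et al., 2009).

Such arguments are known to lack uniformity (Genovese et al., 2009). In graphical models, near cancellation for *some* conditioning set can even have large volume (Uhler et al., 2013). Forward selection, however, visits very few conditioning sets. For it to fail, near cancellation must persist along the sets that it actually visits.

We show that this can happen, because the visited sets depend on the coefficients. In our examples the path computes an expansion of the unknown coefficient and subtracts it. The results are as follows.

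1. On nearly independent designs, iFORM can miss all three terms of a model with one interaction during its whole recommended path of $n/2$ steps. This holds on an open cone of coefficients that does not shrink with $n$ (Theorem 1).
2. Ordinary forward selection, which is Stage 1 of iFORT, cannot fail in this way. Under a sparse eigenvalue bound, and for responses of bounded norm, the values of a coefficient for which its variable is missed in $T$ steps lie in an interval of length $O(1/\log T)$ (Theorem 2).
3. This length is attained by well-conditioned designs for $T=n^\gamma$ and every $\gamma<1/3$ (Theorem 3).

To our knowledge, neither the failure on an open set nor the logarithmic rate was known. The constructions borrow two ideas from analog-to-digital conversion: redundant expansions that tolerate comparison errors (Daubechies et al., 2006) and sigma-delta feedback (Daubechies & DeVore, 2003).

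Section 2 gives the notation and the designs, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Model Setup and Notations

We observe $n$ IID copies from (1.1). A *term* is a main effect $X_j$ or a product $X_jX_k$ with $j\le k$. Let $\mathcal T$ be the set of terms with nonzero coefficients, and let $\mathcal T_1$ be its $p_0$ main effects. The covariance matrix of all terms is $\Sigma$. Every fit contains an intercept.

Write $\langle u,v\rangle=\mathrm E(uv)$ and $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norms $\|\cdot\|$ and $\|\cdot\|_n$. The Euclidean norm is $|\cdot|$. For a set $\mathcal S$ of terms, let $r_{\mathcal S}$ be the population residual of $Y$. The *score* of a term $u$ is

$$\Gamma_{\mathcal S}(u)=\frac{|\langle u,r_{\mathcal S}\rangle|}{\operatorname{dist}\{u,\operatorname{span}(1,\mathcal S)\}},$$

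with $0/0=0$. The square of its sample version $\hat\Gamma_{\mathcal S}(u)$ is the decrease in mean squared residual from adding $u$.

Each procedure starts from the empty model and repeatedly adds the candidate with the largest sample score, breaking ties in a fixed order.

- **Forward selection (FS).** The candidates are the main effects. This is Stage 1 of iFORT, and its path is $\mathcal S^{(1)}_t$. A main effect missed here is not recovered at Stage 2.
- **iFORM.** The candidates are the main effects and all products, including squares, of selected main effects. Its path is $\mathcal S_t$.

Both examples use the response

$$Y=\beta_1X_1+\beta_2X_2+\beta_{12}X_1X_2+\varepsilon, \tag{2.1}$$

where $X_1,X_2$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Irrelevant predictors that depend on $(X_1,X_2)$ are called *decoys*.

### 2.2 A Design for iFORM

Fix $\xi\in(0,1)$ and a large integer $k_0$. Put $p=\lfloor\exp(n^\xi)\rfloor$, $\lambda=\sqrt{\log p/n}$, and

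$$\rho_k=k^{-2},\qquad a_k=k^{-3},\qquad b_k=(3/4)^k,\qquad w_k=a_kb_k .$$

Let $K$ be the largest $k$ with $\sqrt k\,w_k\ge\lambda$, so that $K\asymp\log n$.

Each level $k=k_0,\dots,K$ has four decoys $D_\alpha$, indexed by $\alpha=(k,s)$ with $s\in\{-1,1\}^2$. Define

$$h=(X_1,X_2,X_1X_2)^\top,\quad v_\alpha=(s_1a_k,s_2a_k,b_k)^\top,\quad \nu_k=1-|v_\alpha|^2,$$

$$m_{\alpha\alpha'}=\rho_k\{v_\alpha^\top v_{\alpha'}+\nu_k\,1(\alpha'\text{ has level }k)\}.$$

Let $q(x)=\sqrt5(x^2-1)/2$ and $Q_\alpha=q(D_\alpha)$. Selecting $D_\alpha^2$ is the same as selecting $Q_\alpha$. Let $\omega(x)$ be the multiple of $x^3-9x/5$ for which $xq(x)\omega(x)$ has mean one under the uniform law on $[-\sqrt3,\sqrt3]$.

**Design A.** The *structured* predictors are $X_1$, $X_2$ and the decoys. With respect to the product of uniform laws on $[-\sqrt3,\sqrt3]$, they have density

$$f=1+\sum_{\alpha=(k,s)}\big\{(Q_\alpha+\rho_kD_\alpha)v_\alpha^\top h+\rho_k\omega(D_\alpha)\big\}+\sum_{\alpha\ne\alpha'}\big\{\tfrac12v_\alpha^\top v_{\alpha'}Q_\alpha+m_{\alpha\alpha'}D_\alpha\big\}Q_{\alpha'}, \tag{2.2}$$

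where the last sum is over ordered pairs. The remaining predictors $N_j$ are independent standard normal *noise* variables.

The four decoys of a level have nearly equal scores. The signs of the current residual covariances of $X_1$ and $X_2$ decide which one wins. The winner's square then becomes a candidate and enters at once, moving both covariances by about $w_k$ in the direction of zero. It also cancels the scores of the three losers, whose squares therefore never become candidates.

### 2.3 A Design for iFORT

Given a path length $T$, now put $K=\lceil\log_4T\rceil$ and $\delta=1/(30K)$.

**Design B.** The predictors are $X_1$, $X_2$ and, for each $k=1,\dots,K$, the $15\cdot4^k$ decoys

$$D_{k,i}=\sqrt\delta\,2^{-k}(s_iX_1+X_1X_2)+2^{-k}U_k+U_{k,i},\qquad s_i=(-1)^i. \tag{2.3}$$

All the $U$'s are standard normal and independent of each other and of $(X_1,X_2)$. Thus $p=O(T)$. The decoys have variances in $[1,2]$, and standardizing them does not affect the path.

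## 3 Theoretical Results

We use the following conditions.

**(A1) Tails.** The predictors are standardized and uniformly marginally sub-Gaussian. The error $\varepsilon\sim N(0,\sigma^2)$ is independent of them, and $\sigma$ is fixed.

**(A2) Covariance.** The eigenvalues of $\Sigma$ are bounded away from zero and infinity.

**(A3) Dimensionality.** For some $\xi\in(0,1)$ and all large $n$, $\log p\le n^\xi$.

Condition (A2) covers all linear and order-2 terms, so collinearity plays no part in the failures below.

### 3.1 Inconsistency of iFORM on an Open Set

**Theorem 1.** *For every $\eta\in(0,1)$ there are $k_0$ and $c_0>0$ such that the following hold for every $\xi\in(0,1)$.*

*(i) Design A satisfies (A1)–(A3), and $|f-1|\le\eta$ everywhere.*

*(ii) For every fixed coefficient vector in (2.1) with $\max(|\beta_1|,|\beta_2|)<c_0|\beta_{12}|$, the iFORM path satisfies*

$$\mathbf P\big(\mathcal T\cap\mathcal S_{\lfloor n/2\rfloor}=\emptyset\big)\to1\quad\text{as }n\to\infty.$$

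The design does not depend on $\beta$ or $\sigma$, and almost every point of the cone obeys strong heredity. Under any prior with a positive density, the failure probability stays bounded away from zero. No stopping rule helps, since no model on this path contains a true term.

**Remark 3.1.** The main effects are easy to find by other means, since $\operatorname{cov}(X_j,Y)=\beta_j$ for $j=1,2$. Moreover, by Lemma 1, the projection of $Y$ on all main effects is
$$Y^*=\beta_1X_1+\beta_2X_2+\beta_{12}\sum_\alpha\rho_kb_kD_\alpha .$$
Its coefficients have bounded $\ell_1$ norm, so the usual greedy argument applies (Barron et al., 2008). While FS omits a true main effect, $\langle r_{\mathcal S},Y^*\rangle$ is bounded below, and hence so is the largest score. Stage 1 of iFORT therefore finds the true main effects in boundedly many steps, with probability tending to one. On Design A it is the early admission of order-2 terms that causes the failure.

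**Remark 3.2.** The cone must be narrow when the design is this close to independent. As long as $X_1$ is omitted, $\langle X_1,r_{\mathcal S}\rangle=\beta_1+O(\eta|\beta|)$, so the width cannot exceed order $\eta$. Our value $c_0=2w_{k_0}$ is much smaller than that, and we have not optimized it.

### 3.2 Screening by iFORT for Generic Coefficients

The next result is deterministic and assumes no model for the response.

**Theorem 2.** *Let $T\ge4$. Suppose that the columns $\mathbf X_j$ are centered, that $\|\mathbf X_j\|_n=1$, and that every set of at most $2T$ columns has a Gram matrix with smallest eigenvalue at least $\tau>0$. Let $\mathbf W$ be any vector. Suppose that FS omits $\mathbf X_1$ during its first $T$ steps for both responses $b\mathbf X_1+\mathbf W$ and $b'\mathbf X_1+\mathbf W$, and that both responses have $\|\cdot\|_n$ norm at most $B$. Then*

$$|b-b'|\le\frac{10B}{\tau^{3/2}\lfloor\log_4T\rfloor}. \tag{3.1}$$

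We describe generic coefficients as follows.

**(G) Genericity.** The set $\mathcal T_1$ is nonrandom. The coefficient vector is random, independent of the predictors and errors, and bounded in norm by a constant. For $j\in\mathcal T_1$, the conditional density of $\beta_j$ given the other coefficients is at most $A$.

**Corollary 1.** *Assume (A1)–(A3) and (G). Let $T=\lfloor n^\gamma\rfloor$ with $0<\gamma<(1-\xi)/2$. There is a constant $C$ such that, for large $n$,*

$$\mathbf P\big(\mathcal T_1\not\subset\mathcal S^{(1)}_T\big)\le CAp_0/\log T .$$

When $Ap_0$ is bounded and strong heredity holds, all true terms thus reach Stage 2 with probability tending to one. No symmetry is needed.

### 3.3 Sharpness of the Logarithmic Rate

**Theorem 3.** *Let $T=\lfloor n^\gamma\rfloor$ with $0<\gamma<1/3$. After standardization, Design B satisfies (A1)–(A3) for every $\xi$, with absolute tail and eigenvalue constants. With probability tending to one, $X_1\notin\mathcal S^{(1)}_T$ simultaneously for all coefficients in (2.1) with*

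$$|\beta_1|\le\frac1{30\lceil\log_4T\rceil},\qquad|\beta_2|\le1,\qquad1\le\beta_{12}\le2 .$$

Taking $\beta$ uniform on $[-1,1]^2\times[1,2]$ gives a failure probability of at least $(1-o(1))/(30\log_4T)$. Hence the dependence on $T$ in Theorem 2 and Corollary 1 cannot be improved. The range $\gamma<1/3$ covers the path lengths that Theorem 1 of Hao & Zhang (2014) proves sufficient under symmetry.

**Remark 3.3.** Consider instead keeping the $T$ largest marginal correlations (Fan & Lv, 2008). If $\mathbf X_1$ is omitted, then $T\langle\mathbf X_1,\mathbf Y\rangle_n^2\le\bar\tau B^2$, where $\bar\tau$ bounds the Gram eigenvalues of any $T$ columns. The analogue of (3.1) is therefore $|b-b'|\le2B\sqrt{\bar\tau/T}$. For generic coefficients and worst-case designs, forward selection needs an exponentially longer list than marginal screening to reach the same failure probability.

## 4 Discussion

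Without symmetry, the worst-case width of the set of missed coefficient values is $O(T^{-1/2})$ for marginal screening, of order $1/\log T$ for iFORT, and of order one for iFORM. The proof of Theorem 2 shows where the last two differ. Two runs of FS share one candidate set, so each residual is nearly orthogonal to everything that the other run selected. Two runs of iFORM can have different candidates, and Design A exploits this.

Our results are consistent with the theorems of Hao & Zhang (2014). They concern these algorithms and do not bound all screening methods. In fact, Remark 3.3 suggests a cheap safeguard, which is to retain the leading marginal predictors along with the path. The examples are asymptotic worst cases, and we make no claim about how often the effect occurs in data. We also do not know whether Theorem 1 holds for the weak heredity version of iFORM.

## Appendix A. Covariance Structure of the Designs

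For Design A, let $\mu$ denote the law obtained by replacing $f$ with 1, and put $\zeta_\alpha=Q_\alpha-v_\alpha^\top h$.

**Lemma 1.** *For large $k_0$, (2.2) is a density with $|f-1|\le C/k_0$, and (A1)–(A3) hold. The variables $h,D_\alpha,Q_\alpha$ have mean zero, and $\mathrm E(hh^\top)=I$. Moreover, for $\alpha$ of level $k$:*

*(a) The $\zeta_\alpha$ are orthogonal to $h$ and to each other, and $\|\zeta_\alpha\|^2=\nu_k$.*

*(b) $\mathrm E(D_\alpha h)=\rho_kv_\alpha$ and $\langle D_\alpha,\zeta_{\alpha'}\rangle=\rho_k\nu_k1(\alpha'\text{ has level }k)$.*

*(c) For $\alpha\ne\alpha'$, the product $D_\alpha D_{\alpha'}$ is orthogonal to $1$, to $h$ and to every $Q_{\alpha''}$.*

**Proof.** All functions in (2.2) are bounded, so $|f-1|\le C\sum_{k\ge k_0}(\rho_k+a_k+b_k)\le C'/k_0$. Each nonconstant summand integrates to zero over some decoy. Thus $f$ is a density and leaves the law of $(X_1,X_2)$ unchanged.

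The polynomials $1,x,q,\omega$ are orthogonal under the uniform law. The marginal density of $D_\alpha$ is $1+\rho_k\omega$. Hence $D_\alpha$ and $Q_\alpha$ are standardized, and $\mathrm E(D_\alpha Q_\alpha)=\rho_k=m_{\alpha\alpha}$. Reading off coefficients in (2.2) gives, for $\alpha\ne\alpha'$,

$$\mathrm E(Q_\alpha h)=v_\alpha,\quad\mathrm E(D_\alpha h)=\rho_kv_\alpha,\quad\mathrm E(Q_\alpha Q_{\alpha'})=v_\alpha^\top v_{\alpha'},\quad\mathrm E(D_\alpha Q_{\alpha'})=m_{\alpha\alpha'}.$$

These identities give (a) and (b). The products to be integrated in (c) are odd in two decoys, while each summand of $f$ is even in all decoys but at most one. This proves (c).

Finally, if $|f-1|\le\eta$, every variance is within a factor $1\pm\eta$ of its value under $\mu$. Under $\mu$ the terms are uncorrelated, with variances in $\{4/5,1,2\}$. This gives (A2), and (A1) and (A3) are immediate. ∎

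For Design B, write the vector of decoys as $D=L\tilde h+\Xi^{1/2}G$, where $\tilde h=(X_1,X_1X_2)^\top$ and $G$ is standard normal. The matrix $\Xi$ is block diagonal with blocks $I+4^{-k}\mathbf 1\mathbf 1^\top$, so

$$I\preceq\Xi\preceq16I,\qquad L^\top L=15K\delta I=I/2. \tag{A.1}$$

**Lemma 2.** *The standardized Design B satisfies (A1) and (A2) with absolute constants.*

**Proof.** Condition (A1) is clear. Put $x=(X_1,X_2)^\top$. Any linear combination of terms has the form $u=D^\top BD+D^\top(b+Cx)+\phi(x)$, where $B$ is symmetric and $\phi$ is a quadratic without constant term. Separating the Hermite degrees in $G$ gives

$$\begin{aligned}\operatorname{Var}u={}&2\|\Xi^{1/2}B\Xi^{1/2}\|_F^2+\mathrm E\big|\Xi^{1/2}(b+Cx+2BL\tilde h)\big|^2\\&+\operatorname{Var}\big\{\phi(x)+\tilde h^\top L^\top(b+Cx+BL\tilde h)\big\}.\end{aligned}$$

By (A.1), this is at most a constant times the sum of squared coefficients. Conversely, suppose $\operatorname{Var}u\le1$. The first summand bounds $B$, the second then bounds $b$ and $C$, and the third then bounds the coefficients of $\phi$. Standardization changes only the constants. ∎

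## Appendix B. Sample Scores and Noise Variables

**Lemma 3.** *(i) Consider $O(\log n)$ uniformly sub-Gaussian variables. With probability $1-O(n^{-4})$, every product of at most four of them has a sample mean within $O(n^{-1/2}\log^{5/2}n)$ of its expectation.*

*(ii) Consider a family of terms satisfying (A2), and let $\operatorname{Var}Y$ be bounded. Suppose that the sample covariance matrix of these terms and $Y$ has error $\epsilon=o(1)$ in operator norm. Then all scores and least squares coefficient vectors within the family have error $O(\epsilon)$.*

**Proof.** For (i), truncate each product at $C\log^2n$, a level exceeded with probability at most $n^{-10}$, and apply Hoeffding's inequality.

For (ii), the residual covariance and the squared denominator in a score are entries of a Schur complement. The inverted block has eigenvalues bounded below, and so is the denominator for a term outside the model. Scores and coefficient vectors are therefore locally Lipschitz in the covariance matrix, with a uniform constant. ∎

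In Design A, both $n^{-1/2}\log^Cn$ and $\lambda^2\log^Cn$ are $o(\lambda)$ for every fixed $C$. The next lemma shows that once iFORM begins to fit noise, it continues to do so.

**Lemma 4.** *In Design A, fix $\beta\neq0$ and let $\eta=\sup|f-1|$ be below a small absolute constant. Let $\mathcal S$ be determined by the structured columns and $\mathbf Y$. Suppose that, with probability tending to one, $\mathcal S$ consists of decoys and their squares, and the largest population score of a structured candidate at $\mathcal S$ is $o(\lambda)$. Then, with probability tending to one, iFORM continued from $\mathcal S$ selects only noise main effects for $\lfloor n/2\rfloor$ steps.*

**Proof.** For a subspace $M\subset\mathbb R^n$, let $e_M$ be the residual of $\mathbf Y$, scaled so that $\|e_M\|_n=1$. Candidates are ranked by

$$\pi_M(u)=|\langle u,e_M\rangle_n|/\operatorname{dist}_n(u,M).$$

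Let $M_0$ be spanned by $\mathbf 1$ and the columns in $\mathcal S$, and let $F=M_0+\mathbb R\mathbf Y$. Its dimension is $O(\log n)$, and $\Pi$ denotes the projection on it. Define an auxiliary path $M_0\subset M_1\subset\cdots$ by forward selection among the noise main effects alone. Its residuals are almost surely nonzero for $t\le n/2$. It suffices to show that no other iFORM candidate wins along this path.

*Step 1: a good noise column is always available.* Chi-square and Bernstein bounds show that, with probability tending to one, for all $j,l$,

$$\|\Pi N_j\|_n\le C\lambda,\qquad|\langle(I-\Pi)N_j,(I-\Pi)N_l\rangle_n-1(j=l)|\le C\lambda. \tag{B.1}$$

For a fixed $u$ with $\|u\|_n=1$, the variables $\sqrt n\langle u,N_j\rangle_n$ are independent standard normal. Hence $\mathbf P(\max_j\langle u,N_j\rangle_n<\lambda)\le\exp(-p^{1/3})$. A union bound over a $1/n$-net of size at most $(3n)^n$ gives $\max_j\langle u,N_j\rangle_n\ge\lambda/2$ for all unit $u$; compare Gluskin (1989). Since $\|N_j\|_n\le2$,

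$$\max_j\pi_{M_t}(N_j)\ge\lambda/4\quad\text{for all }t\le n/2. \tag{B.2}$$

*Step 2: reduction to a small model.* Any other candidate $u$ is structured, or is the product of a selected decoy and a selected noise column, or is the product of two selected noise columns. Describe its noise factors by the set $J$ of their positions on the path, so that $|J|\le2$. There are $O(n^3)$ pairs $(t,u)$. We may therefore discard an event of probability $O(n^{-4})$ for each pair.

Let $M_J$ be spanned by $M_0$ and these noise factors, and let $F_J=F+M_J$. Condition on the structured columns and $\mathbf Y$. An orthogonal map fixing $F$ pointwise preserves the law of the noise matrix and the labels on the auxiliary path. Thus, given also the columns at positions $J$, the law of the path is invariant under orthogonal maps fixing $F_J$ pointwise.

It follows that the component of $e_{M_t}$ orthogonal to $F_J$ has a uniform direction. Its component in $F_J$ is orthogonal to $M_J$, so it is a multiple of $e_{M_J}$ with coefficient at most one in size. Also, $(F+M_t)^\perp$ is a uniformly distributed subspace of $F_J^\perp$ of dimension at least $0.4n$. Concentration on the sphere gives, with probability $1-O(n^{-4})$,

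$$|\langle u,e_{M_t}\rangle_n|\le|\langle u,e_{M_J}\rangle_n|+C\sqrt{\log n/n}\,\operatorname{dist}_n(u,F_J),$$

$$\operatorname{dist}_n(u,M_t)\ge\tfrac12\operatorname{dist}_n(u,F_J).$$

Writing $\pi=\pi_{M_J}(u)$, we obtain

$$\pi_{M_t}(u)\le2\pi(1-\pi^2)^{-1/2}+o(\lambda). \tag{B.3}$$

*Step 3: the bound $\pi\le(C\eta+o(1))\lambda$, with $C$ absolute.* Under $\mu$, the response is orthogonal to $\operatorname{span}(1,\mathcal S)$. Hence $\|r_{\mathcal S}-Y\|\le C\eta\|Y\|$. Put $\bar r=r_{\mathcal S}/\|r_{\mathcal S}\|$. If $J$ is empty, the hypothesis and Lemma 3 give $\pi=o(\lambda)$.

Otherwise let $N_J$ be the matrix of the noise factors, and let $B$ be the Gram matrix of $(I-\Pi)N_J$. Given $\Pi N_J$ and $B$, the frame $(I-\Pi)N_JB^{-1/2}$ is uniform in $F^\perp$. On an enlarged probability space we can therefore write

$$N_J=\Pi N_J+(I-\Pi)G\,\tilde B^{-1/2}B^{1/2}.$$

Here $G$ has IID standard normal entries, independent of the structured columns and $\mathbf Y$, and $\tilde B$ is the Gram matrix of $(I-\Pi)G$. The columns $G_a$ also satisfy (B.1), with probability $1-O(n^{-4})$. So each noise factor equals $G_a+x_a$, where $x_a\in F+\operatorname{span}(G)$ and $\|x_a\|_n\le C\lambda$.

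Regard the $G_a$ as additional variables, and let $\mathcal F$ be the space of random variables spanned by $1$, $\mathcal S$, $Y$ and the $G_a$. It has a $\mu$-orthonormal basis of $O(\log n)$ uniformly sub-Gaussian variables. Apply Lemma 3(i) to all $D_\alpha$, all $Q_\alpha$, $Y/\|Y\|$ and the $G_a$. Uniformly over products of at most four elements of $\mathcal F$ of bounded norm, sample means are then within $o(\lambda)$ of expectations, and the expectations are $O(\log^Cn)$. We identify elements of $\mathcal F$ with their sample vectors.

By (B.1), $\|e_{M_J}-e_{M_0}\|_n\le C\lambda$. With Lemma 3, this gives $e_{M_J}=\bar r+y$, where $y\in\mathcal F$ and $\|y\|\le C\lambda$. The candidate has the form

$$u=(G_1+x)(V+x'),\qquad x,x'\in\mathcal F,\quad\|x\|,\|x'\|\le C\lambda,$$

where $V$ is $G_1$, $G_2$ or a selected decoy. Put $u_0=G_1V-\mathrm E(G_1V)$. The vector $e_{M_J}$ is orthogonal to constants. Expanding, with the coefficients of $x,x',y$ held fixed in the expectations, gives

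$$\langle u,e_{M_J}\rangle_n=\mathrm E\{u_0(\bar r+y)\}+\mathrm E(G_1\bar rx')+\mathrm E(V\bar rx)+o(\lambda).$$

Both $u_0$ and $G_a\bar r$ are orthogonal to $\mathcal F$. Only the third expectation can be nonzero, and only when $V$ is a decoy. In that case $|V|\le\sqrt3$, and $\mathrm E_\mu(VYx)=0$ for every $x\in\mathcal F$. Replacing $\bar r$ by $Y/\|Y\|$ and the true law by $\mu$ shows that $|\mathrm E(V\bar rx)|\le C\eta\lambda$.

Finally, $\|u_0\|\ge1$ and $u_0\perp\mathcal F$, so $\operatorname{dist}_n(u,M_J)\ge1-o(1)$. This proves the bound on $\pi$. For small $\eta$, the right side of (B.3) is below $\lambda/4$, and (B.2) completes the proof. ∎

## Appendix C. Proofs of Theorems 1, 2 and 3

**Lemma 5.** *In Design A, let $k_0$ be large, $\beta_{12}=1$ and $|\beta_1|,|\beta_2|\le2w_{k_0}$. Run iFORM on the structured predictors, allowing each step to choose any candidate whose population score is within $K^{-6}w_K$ of the largest. Then the path begins*

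$$D_{\alpha_{k_0}},Q_{\alpha_{k_0}},\dots,D_{\alpha_K},Q_{\alpha_K},$$

*where $\alpha_k$ has level $k$. Each of these selections has score at least $Kw_K/2$. After them, every candidate has score at most $3w_{K+1}$.*

**Proof.** In this proof $o(1)$ refers to $k_0\to\infty$, uniformly in $k$ and $K$. Terms are scaled to be orthonormal under $\mu$, so every score has denominator $1+o(1)$.

Suppose that the path has the stated form for the levels below $k$. With $\beta=(\beta_1,\beta_2,1)^\top$, define

$$\Omega=I+\sum_{j<k}v_{\alpha_j}v_{\alpha_j}^\top/\nu_j=I+o(1),\qquad g=\Omega^{-1}\beta,\qquad\theta_j=v_{\alpha_j}^\top g/\nu_j .$$

Since $\beta-g=\sum_j\theta_jv_{\alpha_j}$, we have

$$r:=Y-\sum_{j<k}\theta_jQ_{\alpha_j}=g^\top h-\sum_{j<k}\theta_j\zeta_{\alpha_j}+\varepsilon .$$

By Lemma 1, $\mathrm E(rh)=g$, and $r$ is orthogonal to each selected $Q_{\alpha_j}$ and to all products of distinct decoys. For $\alpha$ of level $j$,

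$$\langle r,D_\alpha\rangle=\begin{cases}\rho_j(v_\alpha-v_{\alpha_j})^\top g,&j<k,\\ \rho_jv_\alpha^\top g,&j\ge k.\end{cases} \tag{C.1}$$

In particular, $r$ is orthogonal to the selected decoys, so it is the current residual. Also $g_3=1+o(1)$. We prove by induction that

$$|g_1|,|g_2|\le2w_k. \tag{C.2}$$

This holds at $k=k_0$ by assumption.

*The first step of level $k$.* By (C.1) and (C.2), the decoys of level $k$ have scores $(1+o(1))\rho_kb_k=(1+o(1))kw_k$. Later decoys have scores at most $(3/4+o(1))kw_k$. Earlier decoys, $X_1$ and $X_2$ have scores at most $3w_k$, and the available products have score zero. So a decoy of level $k$ is selected.

To see which one, note that $D_{(k,s)}$ has norm one and is orthogonal to the selected decoys. Its inner product with $Q_{\alpha_j}$ is $\rho_kv_{(k,s)}^\top v_{\alpha_j}$. Its projection on the model thus has squared norm $O(\rho_k^2a_k^2)$, and its score is

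$$\rho_k\{b_kg_3+a_k(s_1g_1+s_2g_2)\}\{1+o(a_k^2)\}.$$

Suppose that $|g_i|\ge w_k/4$ and $s_i\ne\operatorname{sign}(g_i)$. Reversing $s_i$ raises the score by at least $(1/2-o(1))\rho_kb_ka_k^2=(1/2-o(1))k^{-5}w_k$, which exceeds the tolerance. Hence the winner $\alpha_k=(k,s)$ has $s_i=\operatorname{sign}(g_i)$ whenever $|g_i|\ge w_k/4$.

*The second step.* The first step changes the residual by $O(kw_k)$ in norm. Every candidate other than $Q_{\alpha_k}$ therefore has score $O(kw_k)$. With $v=v_{\alpha_k}$,
$$\langle r,Q_{\alpha_k}\rangle=v^\top g=(1+o(1))b_k=(1+o(1))k^3w_k .$$
So $Q_{\alpha_k}$ is selected.

*The update.* The Sherman–Morrison formula gives

$$g^{\rm new}=g-\Omega^{-1}v\,\frac{v^\top g}{\nu_k+v^\top\Omega^{-1}v}.$$

Since $\Omega^{-1}v=v+o(a_k)$, we get $g^{\rm new}_i=g_i-(s_i+o(1))w_k$ for $i=1,2$. If $|g_i|\ge w_k/4$, its size is at most $(1+o(1))w_k$. Otherwise it is at most $(5/4+o(1))w_k$. Both bounds are below $2w_{k+1}=(3/2+o(1))w_k$, which proves (C.2).

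The last assertion follows from (C.1) and (C.2) with $k=K+1$. ∎

### Proof of Theorem 1

Choose $k_0$ large enough for Lemmas 1, 4 and 5 and for $|f-1|\le\eta$. Put $c_0=2w_{k_0}$. Part (i) is Lemma 1. For (ii), divide $Y$ by $\beta_{12}$.

First run the sample iFORM on the structured predictors alone. There are $O(\log^2n)$ structured terms. By Lemma 3, with probability tending to one all their scores have error $O(n^{-1/2}\log^5n)$. This is $o(K^{-6}w_K)$, because $w_K\ge\lambda/\sqrt K$. Lemma 5 therefore describes the first $2(K-k_0+1)$ steps.

These $O(\log n)$ models are independent of the noise columns. A union bound shows that every noise column has sample score $O(\lambda)$ at each of them, with probability tending to one. The selected terms have scores at least $Kw_K/2\ge\sqrt K\lambda/2$. So iFORM on all predictors makes the same selections.

After these steps, every structured candidate has population score at most $3w_{K+1}<3\lambda/\sqrt K=o(\lambda)$. By Lemma 4, only noise main effects enter during the next $\lfloor n/2\rfloor$ steps. ∎

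### Proof of Theorem 2

Let $r_t,r_t'$ be the residuals of the two runs after $t$ steps. Let $d_t$ be the sum of the two scores selected at step $t+1$. Squared scores are decreases in mean squared residual, and their denominators are at most one. Hence

$$\sum_{t<T}d_t^2\le4B^2,\qquad\max_j|\langle\mathbf X_j,r_t-r_t'\rangle_n|\le d_t .$$

Put $m=\lfloor\log_4T\rfloor$. For $k=1,\dots,m$, let $x_k^2$ be the sum of $d_t^2$ over $4^{k-1}\le t<4^k$, and let $t_k$ minimize $d_t$ in this range. Then $d_{t_k}\le(2/\sqrt3)2^{-k}x_k$.

Let $\mathcal U_k$ be the union of the two models at time $t_k$. Let $\psi_k$ be the residual of $\mathbf X_1$ on $\mathcal U_k$, and let $\psi_0=\mathbf X_1$. Since $\mathbf X_1\notin\mathcal U_k$, we have $\|\psi_k\|_n^2\ge\tau$. The sets $\mathcal U_k$ are nested, so the increments of $\psi_k$ are orthogonal. With $y_0=1$ and $y_k=\|\psi_k-\psi_{k-1}\|_n$, it follows that $\sum_{k\ge0}y_k^2\le2$.

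The $j$th increment is a combination of at most $2\cdot4^j$ columns, so its coefficients have $\ell_1$ norm at most $\sqrt{2/\tau}\,2^jy_j$. The same bound holds for $\psi_0$ with $j=0$. Moreover, $r_{t_k}-r'_{t_k}$ differs from $(b-b')\mathbf X_1$ by an element of $\operatorname{span}(\mathbf 1,\mathcal U_k)$. Therefore

$$\tau|b-b'|\le|\langle\psi_k,r_{t_k}-r'_{t_k}\rangle_n|\le\sqrt{\frac8{3\tau}}\;x_k\sum_{j=0}^k2^{j-k}y_j .$$

Sum over $k$. By the Cauchy–Schwarz and Young inequalities, the resulting double sum is at most $2|x||y|\le4\sqrt2B$. Thus $m\tau|b-b'|\le16B/\sqrt{3\tau}$, which implies (3.1). ∎

### Proof of Corollary 1

We may assume $p>T$. With probability $1-O(1/n)$, all sample covariances of main effects have error $O(\sqrt{\log(np)/n})=o(1/T)$. On this event the sample standard deviations lie in $[1/2,2]$, and the standardized columns satisfy the hypothesis of Theorem 2 with a constant $\tau$.

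Fix $j\in\mathcal T_1$, and condition on the predictors, the errors and the other coefficients. Let $\mathbf W$ be the centered version of $\mathbf Y-\beta_j\mathbf X_j$. Every possible centered response has norm at most $B=\|\mathbf W\|_n+C$. By Theorem 2 and (G), the conditional probability of omitting $X_j$ is at most $CAB/\log T$.

By (A2), $\mathrm EB$ is bounded. Take expectations and sum over $j$. The $O(1/n)$ term is absorbed, because bounded coefficients force $A$ to be bounded below. ∎

### Proof of Theorem 3

Conditions (A1)–(A3) follow from Lemma 2 and $p=O(T)$. Dividing by $\beta_{12}$, we may assume that $\beta_{12}=1$ and $|\beta_1|\le\delta$.

*Sampling error.* The vector formed by $h$ and the standard normal variables in the model is isotropic and sub-Gaussian, with dimension $O(T)$. The sample covariance of such a vector has operator norm error $O(\sqrt{T/n})$ with probability tending to one (Vershynin, 2018, Theorem 4.6.1). Since $\gamma<1/3$, Lemma 3(ii) shows that each selection maximizes the population score up to

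$$o(\delta^{3/2}4^{-K}), \tag{C.3}$$

uniformly in the coefficients. The rest of the proof is deterministic. The variable $X_2$ is orthogonal to $\tilde h$ and to all decoys. Selecting it changes no other score, so we ignore that step.

*Scores.* Suppose that $X_1$ has not been selected. At level $k$, let $m_k$ be the number of selected decoys and $\iota_k$ the sum of their signs. Put

$$R_k=4^k+m_k,\qquad c_k=2^{-k}R_k\in[2^k,2^{k+4}].$$

We call $c_k$ the *clock* of level $k$. Each selection from that level advances it by $2^{-k}$. Let $c$ be the smallest clock among the levels that are not exhausted. It is nondecreasing, and $2\le c\le2^{K+1}$ during the first $4^K\ge T$ steps.

The residual covariance matrix of $\tilde h$ is $\Omega^{-1}$, where $\Omega=I+L_{\mathcal S}^\top\Xi_{\mathcal S}^{-1}L_{\mathcal S}$. By (A.1), $I\preceq\Omega\preceq\frac32I$. The blocks of $\Xi_{\mathcal S}^{-1}$ are $I-\mathbf 1\mathbf 1^\top/R_k$, so

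$$\Omega_{12}=\delta\sum_k\iota_k/R_k,\qquad\Omega_{22}=1+\delta\sum_k(1-2^k/c_k). \tag{C.4}$$

Define $g=\Omega^{-1}(\beta_1,1)^\top$ and

$$H=c(\Omega_{22}\beta_1-\Omega_{12})/\delta .$$

Then $g_1=\delta H/(c\det\Omega)$ and $g_2\in[1/2,2]$. The score of $X_1$ is at most $2\delta|H|/c$.

Take an unselected decoy of level $k$ and sign $s$, and subtract $1/R_k$ times the sum of the selected decoys of that level. The result is $v^\top\tilde h$ plus a normal variable of variance $1+1/R_k$ that is orthogonal to the model and to $Y$, where

$$v=\sqrt\delta\,\big(2^{-k}(s-\iota_k/R_k),\ 1/c_k\big)^\top,\qquad|v|=O(\sqrt\delta/c_k).$$

The score of this decoy is therefore

$$|v^\top g|\,(1+1/R_k+v^\top\Omega^{-1}v)^{-1/2}. \tag{C.5}$$

*The induction.* For an absolute constant $H_0\ge2$ chosen below, we show that the following hold throughout the first $T$ steps.

- (a) $X_1$ is unselected.
- (b) $c_k\le c+2$ whenever $m_k>0$.
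- (c) $|H|\le H_0+81$.

They hold initially, since then $|H|=2|\beta_1|/\delta\le2$.

Suppose that they hold at the current time. As $\delta\to0$, we have $g_1=o(1/c)$. Also $1/R_k\le1/(2c)$ at every level that is not exhausted. By (C.5), the ratio of a decoy's score to $\sqrt\delta g_2/c_k$ lies between $1-(1+o(1))/(4c)$ and $1+o(1)/c$. The score of $X_1$ is $o(\sqrt\delta/c)$, and the tolerance (C.3) is $o(\delta^{3/2}/c^2)$. The next selection is thus a decoy with $c_k\le c+1$. This preserves (a) and (b).

At such a level, the numerator of (C.5) for $s=1$ exceeds that for $s=-1$ by $2\sqrt\delta\,2^{-k}g_1$. When $H>0$, this is at least $\frac49\delta^{3/2}H/c^2$. The two denominators lie in $[1,2]$ and differ by $O(\delta/c^2)$, which affects the scores by $O(\delta^{3/2}/c^3)$. We can therefore fix $H_0$ so that the following rule holds.

> If $|H|>H_0$, the selected decoy has the sign of $H$, unless its level has no decoy of that sign left.

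It remains to check (c) at the new time $t$. Suppose that $H(t)>H_0$; the negative case is symmetric. Let $t_0<t$ be the last time with $H\le H_0$. Write $\Delta$ for changes from $t_0$ to $t$, and put

$$V=\sum_k\Delta c_k,\qquad\Lambda=\sum_k2^{-k}\iota_k .$$

We need four estimates.

First, each $x$ with $\max\{c(t_0)+2,16\}<x<c(t)$ lies in exactly four of the ranges $[2^k,2^{k+4})$, $1\le k\le K$. By (b) and the definition of $c$, all four clocks pass through $x$ between $t_0$ and $t$. Hence

$$V\ge4(\Delta c-16).$$

Second, after the first step of this period, a negative decoy is selected only when the positive decoys of its level are used up. Its clock then lies in $[8\cdot2^k,16\cdot2^k]$. These ranges do not overlap for different $k$, and all clock movements occur within $[c(t_0),c(t)+2]$. The negative selections thus contribute at most $\Delta c+2+\frac12$ to $V$, so

$$\Delta\Lambda\ge V-2\Delta c-5 .$$

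Third, $\iota_k\ne0$ only at levels that are started but not exhausted. These have $c\le c_k\le c+2$ and $c/16<2^k<2c$, so there are at most five of them. Since $2^{-k}|\iota_k|\le c_k$, (C.4) gives, at both times,

$$|c\,\Omega_{12}/\delta-\Lambda|\le\sum_k2^{-k}|\iota_k|\,|c/c_k-1|\le10 .$$

Fourth, every clock that moves is at least $\max\{2^k,c(t_0)\}$. Thus (C.4) gives $c(t_0)\Delta\Omega_{22}\le\delta V$, and

$$0\le\Delta(c\,\Omega_{22})\le\tfrac32\Delta c+\delta V .$$

Combining the four estimates with $|\beta_1|\le\delta\le1/8$ yields

$$\Delta H\le\tfrac72\Delta c-(1-\delta)V+25\le\tfrac72\Delta c-\tfrac72(\Delta c-16)+25=81 .$$

Hence $H(t)\le H_0+81$. This completes the induction, and (a) is the assertion of the theorem. ∎
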